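\documentclass[10pt,letterpaper]{article}

\usepackage{palatino}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\algtext*{EndFor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{\mathbf{tr}}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\E}{\mathbb{E}}

\title{Schatten Norms via a Taylor Expansion at a Power Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman (2018) showed that for a symmetric positive semidefinite (SPSD) $n\times n$ matrix $A$, the quantity $\|A\|_p^p$ can be approximated within a factor $1\pm\epsilon$, with probability $1-\delta$, using $O_p(\epsilon^{-2-1/p}n^{1/p}\log\frac1\delta)$ matrix-vector products. We give a short, self-contained proof for all $p>0$. We expand $x^p$ around a power mean of the eigenvalues, computed from the same random vectors that estimate the trace. The truncation error is then small for every outcome of these vectors. As a result, the proof needs neither a guarantee for the power method nor positivity of the truncated series. The same argument gives Braverman's bound in terms of the condition number, and it also verifies his original algorithms.
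\end{abstract}

\section{Introduction}

Matrices that arise in data analysis are often too large to diagonalize, while multiplying them by a vector is cheap. Randomized numerical linear algebra asks what can be learned about the spectrum from a small number of such products. A basic example is the Schatten $p$-norm, the $\ell_p$ norm of the singular values. For an SPSD matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, it is given by
$$
\|A\|_p^p=\sum_{j=1}^n\lambda_j^p=\tr A^p .
$$
A general matrix $B$ reduces to this case, since $\|B\|_p^p=\tr\,(B^TB)^{p/2}$.

\subsection{Our Results and Related Work}

Braverman \cite{Bra} approximates $\tr A^p$ by applying the Hutchinson estimator \cite{Hut} to a Taylor polynomial, in the manner of the log-determinant algorithm of Boutsidis, Drineas, Kambadur, Kontopoulou and Zouzias \cite{BDKKZ}. His main theorem covers all SPSD matrices. A second theorem covers those with $\lambda_1/\lambda_n\le\kappa$. We reprove both, with slightly better running times; see Table~\ref{tab}.

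\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\hline\hline
Uses $\kappa$ & Running time & Reference\\
\hline
no & $\left[\gamma(p)\,\epsilon^{-2-1/p}n^{1/p}\nnz(A)+n\log n\right]\log\frac1\delta$ & \cite[Theorem 3.1]{Bra}\\
no & $\lceil p\rceil4^{1/p}\,\epsilon^{-2-1/p}n^{1/p}\nnz(A)\log\frac1\delta$ & Theorem \ref{th:main}\\
\hline
yes & $\left[\frac{\kappa}{\epsilon^2}\left(p\log(6\kappa)+\log\frac c\epsilon\right)\nnz(A)+(n+\nnz(A))\log n\right]\log\frac1\delta$ & \cite[Theorem 4.1]{Bra}\\
yes & $\frac{\kappa}{\epsilon^2}\left(p+\log\frac2\epsilon\right)\nnz(A)\log\frac1\delta$ & Theorem \ref{th:kappa}\\
\hline
\end{tabular}
\caption{Time, up to absolute constants, to approximate $\|A\|_p^p$ with relative error $\epsilon$ and failure probability $\delta$. The constants of \cite{Bra} are recalled in (\ref{eq:const}). They satisfy $\gamma(p)\ge\lceil p\rceil4^{1/p}$ and $c\ge2$ for all $p>0$.}
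\label{tab}
\end{table}

The proof in \cite{Bra} invokes a guarantee for the power method to obtain a center $\alpha\in[\lambda_1,6\lambda_1]$, so that the Taylor series converges on the spectrum. It bounds the coefficients and sums the tail of the series. It then makes the truncated series positive, by a different argument for each theorem, so that the concentration bound for the Hutchinson estimator applies. These steps rest on six technical claims.

Our proof uses one scalar inequality and the same concentration bound. The main idea is the choice of center. The Hutchinson estimator is a weighted sum over the eigenvalues, with weights $w_j\ge0$ that add up to $n$. After $m$ terms of the expansion around $\alpha$, the error at $\lambda_j$ is at most a small multiple of $1+(\lambda_j/\alpha)^m$, whether or not the series converges there. We choose $\alpha$ so that
$$
\sum_j w_j(\lambda_j/\alpha)^m=n .
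$$
The total error is then small by the definition of $\alpha$. Computing $\alpha$ resembles a power iteration, but we never have to show that $\alpha$ is close to $\lambda_1$. We apply the concentration bound once, to $A^p$ itself, so the sign of the polynomial plays no role.

We have not seen this choice of center before. The other ingredients have precedents. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite[Lemma 27]{MNSUW} study the Taylor polynomial of $x^p$ through the integral form of the remainder, and our scalar inequality comes from the classical estimate of that integral for the binomial series. Separating the sampling error for $f(A)$ from a deterministic approximation error is standard for stochastic Lanczos quadrature; see Ubaru, Chen and Saad \cite{UCS} and Chen, Trogdon and Ubaru \cite{CTU}. Lanczos methods also work without advance knowledge of the spectrum (see in particular Chen \cite{Chen}), but their analysis needs the moment-matching property of the Lanczos process in addition to a polynomial approximation bound. Expansions around the \emph{arithmetic} mean of the eigenvalues are classical and can diverge, as Sao \cite{Sao} discusses for the logarithm.

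Han, Malioutov, Avron and Shin \cite{HMAS} and Dudley, Saibaba and Alexanderian \cite{DSA} estimate Schatten norms of nonsingular matrices by Chebyshev approximation on a given interval that contains the spectrum. Dong, Gong, Yu and Li \cite{DGYL} use both Taylor and Chebyshev expansions of $A^p$ to estimate R\'enyi entropies. They allow singular matrices and take an upper bound on $\lambda_1$ as input. Their Taylor degree, like ours, has no $\log\kappa$ factor, and they gain further speed from Chebyshev polynomials and variance reduction. Our aim is a simpler proof, and we do not claim the fastest algorithm.

\subsection{Roadmap}
Section \ref{sec:not} fixes notation. Section \ref{sec:hutch} bounds the error of the expansion around an arbitrary center. Section \ref{sec:main} chooses the center and proves the main theorem, and Section \ref{sec:kappa} treats bounded condition number. Each of these two sections ends with a corollary on the corresponding algorithm of \cite{Bra}; our theorems do not depend on the corollaries. Section \ref{sec:tech} proves the scalar inequality and the concentration bound.

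\subsection{Notations}\label{sec:not}
Throughout, $p>0$, $q=\lceil p\rceil$, $\epsilon,\delta\in(0,1)$, and logarithms are natural. The matrix $A\ne0$ is SPSD, with orthonormal eigenvectors $v_1,\dots,v_n$ and $\nnz(A)$ nonzero entries. The first $m$ terms of the Taylor series of $x^p$ at $1$ are
$$
P_m(x)=\sum_{k=0}^{m-1}\binom pk(x-1)^k,\qquad\text{where }\binom pk=\frac{p(p-1)\cdots(p-k+1)}{k!}.
$$
For $g_1,\dots,g_t\in\{-1,1\}^n$, the Hutchinson estimator is $H_t(X)=\frac1t\sum_{i=1}^tg_i^TXg_i$. Put $w_j=\frac1t\sum_{i=1}^t(g_i^Tv_j)^2$. By the spectral theorem and $\|g_i\|_2^2=n$, for every function $f$ we have
\begin{equation}\label{eq:w}
H_t(f(A))=\sum_{j=1}^nw_jf(\lambda_j),\qquad w_j\ge0,\qquad\sum_{j=1}^nw_j=n .
\end{equation}

Running times count exact operations on real numbers, including scalar powers, as in \cite{Bra}. In these bounds we take $\delta\le\frac12$. We also assume that the zero rows and columns of $A$ have been deleted, which takes one pass over the input and does not change $\tr A^p$. Thus $n\le\nnz(A)$.

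The following standard bound, which \cite{Bra} also uses, is proved in Section \ref{sec:tech}.

\begin{theorem}[Roosta-Khorasani and Ascher {\cite[Theorem 1]{RA}}]\label{th:conc}
Let $Y$ be SPSD, let $0<\eta\le\frac12$, and let $t\ge\frac8{\eta^2}\log\frac2\delta$. If $g_1,\dots,g_t$ are independent and uniform in $\{-1,1\}^n$, then $|H_t(Y)-\tr Y|\le\eta\tr Y$ with probability at least $1-\delta$.
\end{theorem}

\section{Hutchinson Estimator for $P_m(A/\alpha)$}\label{sec:hutch}

For a center $\alpha>0$, define $y(\alpha)=\alpha^pH_t(P_m(A/\alpha))$.

\begin{algorithm}[H]
\caption{}\label{alg:eval}
\begin{algorithmic}[1]
\State \textbf{Input:} $A$, $p$, a center $\alpha>0$, an integer $m\ge q$, and $g_1,\dots,g_t\in\{-1,1\}^n$.
\State \textbf{Output:} $y(\alpha)$.
\For{$i=1,\dots,t$}
  \State $u_0=g_i$
  \For{$k=1,\dots,m-1$}
    \State $u_k=\frac{p-k+1}{k}\left(\alpha^{-1}Au_{k-1}-u_{k-1}\right)$
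  \EndFor
  \State $s_i=g_i^T(u_0+\dots+u_{m-1})$
\EndFor
\State Return $\alpha^p(s_1+\dots+s_t)/t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
On every input, Algorithm \ref{alg:eval} returns $y(\alpha)$ in time $O(tm\nnz(A))$, and
\begin{equation}\label{eq:det}
|y(\alpha)-H_t(A^p)|\le\left(\frac{q\alpha}m\right)^p\sum_{j=1}^nw_j\left|\frac{\lambda_j}\alpha-1\right|^m .
\end{equation}
\end{theorem}
\begin{proof}
By induction $u_k=\binom pk(A/\alpha-I)^kg_i$, and each step takes time $O(\nnz(A))$. Claim \ref{cl:taylor} states that $|P_m(x)-x^p|\le(q/m)^p|x-1|^m$ for all $x\ge0$. Put $x=\lambda_j/\alpha$, multiply by $\alpha^pw_j$, and sum over $j$ using (\ref{eq:w}).
\end{proof}

Since (\ref{eq:det}) holds for all $\alpha$ and all $g_1,\dots,g_t$, the center may depend on the vectors.

\section{Algorithm without $\kappa$}\label{sec:main}

\begin{algorithm}[H]
\caption{}\label{alg:main}
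\begin{algorithmic}[1]
\State \textbf{Input:} an SPSD matrix $A\in\mathbb R^{n\times n}$, $p>0$, and $\epsilon,\delta\in(0,1)$.
\State \textbf{Output:} an estimate $y$ of $\|A\|_p^p$.
\State Set $t=\left\lceil\frac{32}{\epsilon^2}\log\frac2\delta\right\rceil$ and $m=\left\lceil q(4n/\epsilon)^{1/p}\right\rceil$.
\State Draw $g_1,\dots,g_t$ independently and uniformly from $\{-1,1\}^n$.
\State Compute $\alpha=\left(H_t(A^m)/n\right)^{1/m}$.
\State If $\alpha=0$, return $y=0$. Otherwise return $y=y(\alpha)$. \Comment{Algorithm \ref{alg:eval}, with the same $g_1,\dots,g_t$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every SPSD matrix $A$ and every $p>0$, the output of Algorithm \ref{alg:main} satisfies
$$
\left|y-\|A\|_p^p\right|\le\epsilon\|A\|_p^p
$$
with probability at least $1-\delta$. The running time is
$$
O\left(\frac{\lceil p\rceil4^{1/p}}{\epsilon^{2+1/p}}\,n^{1/p}\nnz(A)\log\frac1\delta\right).
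$$
\end{theorem}
\begin{proof}
By Theorem \ref{th:conc}, $|H_t(A^p)-\tr A^p|\le\frac\epsilon2\tr A^p$ with probability at least $1-\delta$. So it suffices to show that, for every choice of $g_1,\dots,g_t$,
\begin{equation}\label{eq:goal}
|y-H_t(A^p)|\le\frac\epsilon2\tr A^p .
\end{equation}
By (\ref{eq:w}), $\alpha^m=\frac1n\sum_jw_j\lambda_j^m$ is a weighted average of the $\lambda_j^m$, so $\lambda_n\le\alpha\le\lambda_1$. If $\alpha=0$, then $w_j\lambda_j=0$ for all $j$, and $H_t(A^p)=0=y$. Otherwise,
\begin{equation}\label{eq:2n}
\sum_{j=1}^nw_j\left(1+(\lambda_j/\alpha)^m\right)=2n .
\end{equation}
Since $|x-1|^m\le1+x^m$ for $x\ge0$, the sum in (\ref{eq:det}) is at most $2n$. By the choice of $m$,
$$
|y-H_t(A^p)|\le2n\left(\frac qm\right)^p\lambda_1^p\le\frac\epsilon2\lambda_1^p\le\frac\epsilon2\tr A^p .
$$
Finally, $\alpha$ is computed with $tm$ products by $A$, so the total time is $O(tm\nnz(A))$.
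\end{proof}

\subsection*{Comparison with Braverman's statement}
The constants in \cite{Bra}, where our $c$ is written $c(p)/p$, are
\begin{equation}\label{eq:const}
c=\frac1p\binom p{\lfloor p\rfloor}(\lfloor p\rfloor+2)^{p+1},\qquad\gamma(p)=c^{1/p}(1+6^p)^2 .
\end{equation}
The binomial coefficient is at least $1$, so $c\ge(\lfloor p\rfloor+2)^p\ge q^p$. For $p<1$ we also have $c=2^{p+1}/p\ge4$. Hence $c\ge2$ and $\gamma(p)\ge q4^{1/p}$ for every $p>0$, and Theorem \ref{th:main} attains the bound of \cite[Theorem 3.1]{Bra}, including its dependence on $p$.

Inequality (\ref{eq:det}) also verifies the particular algorithms of \cite{Bra}, which are stated for $p\ge1$. Their degree is our $m-1$. They call the power method of \cite{BDKKZ} as a subroutine. In time $O((n+\nnz(A))\log n\log\frac1\delta)$, it yields a center such that
\begin{equation}\label{eq:power}
\lambda_1\le\alpha\le6\lambda_1\quad\text{with probability at least }1-\delta/2 .
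\end{equation}

\begin{corollary}[Algorithm 2 of \cite{Bra}]\label{cor:one}
Assume (\ref{eq:power}), $m>7(3cn/\epsilon)^{1/p}$ and $t\ge\frac{72}{\epsilon^2}\log\frac4\delta$. Then $y=y(\alpha)+cn(\alpha/m)^p$ satisfies $|y-\tr A^p|\le\epsilon\tr A^p$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
We have $m\ge q$ because $c\ge q^p$. On the event in (\ref{eq:power}), the sum in (\ref{eq:det}) is at most $n$, so
$$
|y-H_t(A^p)|\le(q^p+c)\,n(\alpha/m)^p\le2cn(6\lambda_1/m)^p\le\tfrac23\epsilon\tr A^p .
$$
Apply Theorem \ref{th:conc} to $A^p$ with $\eta=\epsilon/3$ and failure probability $\delta/2$.
\end{proof}

The proof in \cite{Bra} ends by replacing $\epsilon$ with $\epsilon/(1+6^p)$, which accounts for the factor $(1+6^p)^2$ in $\gamma(p)$. Its sample size is therefore $t>8(1+6^p)^2\epsilon^{-2}\log\frac2\delta$, more than the corollary requires.\footnote{The pseudocode in \cite{Bra} shows $t>8\epsilon^{-2}\log\frac2\delta$, without this replacement. That value is too small. Take $p=1$, $\epsilon=0.7$, all entries of $A$ equal to $1/n$, $\alpha=6$, and the least admissible $m$ and $t$. As $n\to\infty$, the output tends in distribution to $0.2+\chi_t^2/t$. By Cram\'er's theorem this exceeds $1.7$ with probability $e^{-(0.047\ldots+o(1))t}$ as $\delta\to0$, whereas $\delta=e^{-(0.061\ldots+o(1))t}$.} The running time in the first row of Table \ref{tab} follows by adding $O(tm\nnz(A))$ to the cost of the subroutine and using $\log n\le pn^{1/p}\le\gamma(p)n^{1/p}$.

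\section{Algorithm with $\kappa$}\label{sec:kappa}

When a bound on the condition number is known, only the number of terms changes.

\begin{theorem}\label{th:kappa}
Let $A$ be a nonsingular SPSD matrix with $\lambda_1/\lambda_n\le\kappa$, and let $p>0$. Run Algorithm \ref{alg:main} with $m=\left\lceil\kappa\left(q+\log\frac4\epsilon\right)\right\rceil$. Then $\left|y-\|A\|_p^p\right|\le\epsilon\|A\|_p^p$ with probability at least $1-\delta$, and the running time is
$$
O\left(\frac\kappa{\epsilon^2}\left(p+\log\frac2\epsilon\right)\nnz(A)\log\frac1\delta\right).
$$
\end{theorem}
\begin{proof}
As before, the time is $O(tm\nnz(A))$ and it suffices to prove (\ref{eq:goal}). Since $\lambda_n\le\alpha\le\lambda_1$, each $x=\lambda_j/\alpha$ lies in $[1/\kappa,\kappa]$. Thus $|x-1|\le(1-1/\kappa)\max(1,x)$, and so $|x-1|^m\le e^{-m/\kappa}(1+x^m)$. Also $m\ge q\kappa$ gives $q\alpha/m\le\lambda_n$. By (\ref{eq:det}) and (\ref{eq:2n}),
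\[
|y-H_t(A^p)|\le2e^{-m/\kappa}\,n\lambda_n^p\le\frac\epsilon2\tr A^p .\qedhere
\]
\end{proof}

\begin{corollary}[Algorithm 3 of \cite{Bra}]\label{cor:two}
Assume $\lambda_1/\lambda_n\le\kappa$ and (\ref{eq:power}). Let $m>6\kappa\left(p\log(6\kappa)+\log\frac{3c}\epsilon\right)$ and $t\ge\frac{32}{\epsilon^2}\log\frac4\delta$. Then $|y(\alpha)-\tr A^p|\le\epsilon\tr A^p$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The integer $m$ exceeds $p$, so $m\ge q$. On the event in (\ref{eq:power}), each $\lambda_j/\alpha$ lies in $[\frac1{6\kappa},1]$. The right side of (\ref{eq:det}) is then at most $n(6\kappa\lambda_n)^pe^{-m/(6\kappa)}\le\frac\epsilon3\tr A^p$. Apply Theorem \ref{th:conc} to $A^p$ with $\eta=\epsilon/2$ and failure probability $\delta/2$.
\end{proof}

Here the proof in \cite{Bra} replaces $\epsilon$ with $\epsilon/3$, so its sample size $t>72\epsilon^{-2}\log\frac2\delta$ again suffices. The third row of Table \ref{tab} is $O(tm\nnz(A))$ plus the cost of the subroutine.

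\section{Technical Lemmas}\label{sec:tech}

The following inequality holds on the whole half-line, although for non-integer $p$ the Taylor series diverges when $x>2$.

\begin{claim}\label{cl:taylor}
For every $p>0$, every integer $m\ge q=\lceil p\rceil$ and every $x\ge0$,
$$
|x^p-P_m(x)|\le\left(\frac qm\right)^p|x-1|^m .
$$
\end{claim}
\begin{proof}
By continuity we may assume $x>0$. Taylor's formula with integral remainder gives
$$
x^p-P_m(x)=(x-1)^m\left(\prod_{k=1}^{m-1}\frac{p-k}k\right)\int_0^1\frac{p\,(1-u)^{m-1}}{(1-u+ux)^{m-p}}\,du .
$$
Since $m\ge p$, deleting $ux$ can only increase the integral, so it is at most $\int_0^1p(1-u)^{p-1}du=1$. The factors with $k<q$ are positive, and their product is at most $\prod_{k=1}^{q-1}\frac{q-k}k=1$. For $k\ge q$,
$$
\left|\frac{p-k}k\right|=1-\frac pk\le e^{-p/k}\le\left(\frac k{k+1}\right)^p ,
$$
where both inequalities follow from $1+z\le e^z$. The product of these bounds over $q\le k<m$ is $(q/m)^p$.
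\end{proof}

We end with the concentration bound, so that Theorems \ref{th:main} and \ref{th:kappa} rely on no cited result. The argument is the standard one, which combines convexity as in \cite{RA} with the moment comparison of Achlioptas \cite{Ach}.

\begin{proof}[Proof of Theorem \ref{th:conc}]
We may assume $\tr Y=1$. Let $g$ be uniform in $\{-1,1\}^n$ and let $Z=g^TYg$, so that $Z\ge0$ and $\E Z=1$. For a unit vector $v$, expand $\E(g^Tv)^{2k}$ into monomials. Only those with all exponents even contribute, and their contributions do not decrease if $g$ is replaced by a standard Gaussian vector. Hence $\E(g^Tv)^{2k}\le1\cdot3\cdots(2k-1)$. By the spectral theorem, $Z$ is a convex combination of squares $(g^Tv)^2$. By convexity, for $k\ge2$,
$$
\frac{\E Z^k}{k!}\le2^k\cdot\frac{1\cdot3\cdots(2k-1)}{2\cdot4\cdots(2k)}\le\frac38\,2^k .
$$
Therefore, for $|s|\le\frac18$,
$$
\E e^{sZ}\le1+s+\frac38\sum_{k\ge2}(2|s|)^k\le1+s+2s^2\le e^{s+2s^2} .
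$$
By independence, $\E e^{st(H_t(Y)-1)}\le e^{2ts^2}$. Markov's inequality with $s=\pm\eta/4$ shows that each of the events $H_t(Y)>1+\eta$ and $H_t(Y)<1-\eta$ has probability at most $e^{-t\eta^2/8}\le\delta/2$.
\end{proof}

\end{document}
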